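# Optimal Coresets for $(k,z)$-Clustering in Fixed Dimension: Three Phase Transitions in the Exponent $z$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the optimal size of strong $\varepsilon$-coresets for $(k,z)$-clustering in $\mathbb R^d$, for every fixed $d$ and $z\ge1$ and all $k\ge2$ and $\varepsilon$. When $z>2$ and $d\ge3$, the size grows superlinearly in $k$ before it saturates at $k\varepsilon^{-\gamma}$ for an explicit $\gamma=\gamma(d,z)$. For instance, it is $\tilde\Theta(\min\{k^{5/4}\varepsilon^{-1},k\varepsilon^{-12/11}\})$ for $d=3$ and $z=4$. The formula changes at $z=2$, at $z=\frac{2(d-1)}{d-3}$ when $d\ge4$, and at $z=\frac{2(d-1)}{d-5}$ when $d\ge6$. The last threshold is exactly where $\tilde O(k/\varepsilon^2)$ points stop being enough. Our lower bounds lose no logarithmic factors, and for $d\ge3$ they also bound the number of bits in an arbitrary summary.

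## 1 Introduction

Clustering algorithms are often run on datasets that are too large to store or to scan repeatedly. A standard remedy is to replace the data with a *coreset*, a small weighted subset on which every choice of $k$ centers has nearly its original cost. The usual objective is $(k,z)$-clustering, where each point pays the $z$-th power of its distance to the nearest center. It includes $k$-medians ($z=1$) and $k$-means ($z=2$). Larger exponents give more weight to poorly served points and lead toward $k$-centers.

Tight coreset bounds are now available when the dimension is unrestricted. Many datasets, however, have only a few coordinates, and the hard instances behind those bounds do not fit in such spaces. Huang et al. (2023, Question 1) asked for the tight size of $k$-medians coresets in small dimension, and also studied general $z$. For fixed $d\ge2$ and $k\ge2$, the published bounds leave a polynomial gap, from $\Omega(k/\varepsilon)$ to $\tilde O(k\varepsilon^{-\max\{2,z\}})$. How many points does a coreset in $\mathbb R^d$ really need?

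In this work, we answer the question for every $z$. The main difficulty lies in the range $z>2$. There, the worst queries spend many centers on a few clusters, and $k$ and $\varepsilon$ interact in a way that depends on the geometry of $\mathbb R^d$.

### 1.1 Related Works

**Coresets in Low Dimension.** The first constructions were geometric and had size exponential in $d$ (Har-Peled and Mazumdar, 2004; Har-Peled and Kushal, 2005; Frahling and Sohler, 2005). Huang et al. (2023) settled $k$-medians on the line up to logarithms, improving a lower bound of Baker et al. (2020) to $\Omega(k/\varepsilon)$ for $k\ge2$. Afshani and Schwiegelshohn (2024) obtained size $\tilde O(\varepsilon^{-d/(d+1)})$ for a single median.

**Sampling-Based Coresets.** Feldman and Langberg (2011) gave size $\tilde O(kd/\varepsilon^2)$ for $k$-medians. Cohen-Addad et al. (2021) gave $\tilde O(k\varepsilon^{-\max\{2,z\}})$ in constant doubling dimension. Lower bounds and sharper upper bounds for unrestricted Euclidean dimension and for doubling metrics appear in Cohen-Addad et al. (2022), Huang et al. (2024) and Hu et al. (2026). Those lower bounds need not hold in a fixed $\mathbb R^d$. We borrow from this line of work the ideas of grouping clusters by their distance to the query and of concentrating a hard query on a few clusters.

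**Discrepancy and Zonoids.** The exponent $2d/(d+3)$ is known for a single hinge function, through the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023) and sketches for support vector machines (Li et al., 2023). From these works we take repeated sparsification that preserves affine functions on small groups of points. Karnin and Liberty (2019) develop the general link between discrepancy and coresets. Our lower bound uses Fourier averaging over similarities, as in Beck (1987).

## 2 Setting & Notation

The dimension $d$ and the exponent $z\ge1$ are fixed. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\asymp$ depend only on them, and a tilde hides powers of $\log(k/\varepsilon)$. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball.

### 2.1 Clustering and Coresets

A *dataset* is a finitely supported positive measure $\mu$ on $\mathbb R^d$. A *query* is a nonempty set $C\subset\mathbb R^d$ of at most $k$ centers. Let
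$$f_C(x)=\operatorname{dist}(x,C)^z,\qquad \operatorname{cost}_\mu(C)=\int f_C\,d\mu .$$

**Definition 2.1 (Strong Coreset).** An *$\varepsilon$-coreset* of $\mu$ is a positive measure $\nu$ with $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$ such that $|\operatorname{cost}_\nu(C)-\operatorname{cost}_\mu(C)|\le\varepsilon\operatorname{cost}_\mu(C)$ for every query $C$. Its *size* is $|\operatorname{supp}\nu|$.

**Problem 2.2.** Determine $\operatorname{size}(k,\varepsilon)$, the least $N$ such that every dataset in $\mathbb R^d$ has an $\varepsilon$-coreset of size at most $N$.

### 2.2 The Error Function

Let $\theta=\frac12-\frac1z$. For $d\ge2$ and real $m,t\ge1$, define
$$V(m,t)=\min\left\{m^{-\frac3{2d}},\ m^{-\frac1d}\,t^{-\frac1{d-1}},\ t^{-\frac2{d-1}}\right\},\qquad 
\mathcal E(m,k)=\max_{1\le t\le\min\{m,k\}}\frac{t^{\theta}\,V(m,t)}{\sqrt m}.$$
With $h=m^{-1/d}$ and $\eta=t^{-2/(d-1)}$, we have
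$$V(m,t)^2=\min\{h,\eta\}\cdot\min\{h^2,\eta\}.\tag{1}$$

## 3 Main Results

Our main result identifies the error attainable with $m$ points per center.

**Theorem 3.1 (Informal).** For $d\ge2$ and $k\ge2$, the best worst-case error of a coreset with about $km$ points is $1/m+\mathcal E(m,k)$, up to logarithmic factors.

The formal versions are Theorems 4.1 and 5.1. To solve for the size, put
$$m_1=\Big(\frac{k^{\theta}}{\varepsilon}\Big)^{\frac{2d}{d+3}},\qquad m_2=\Big(\frac{k^{\theta-\frac1{d-1}}}{\varepsilon}\Big)^{\frac{2d}{d+2}},\qquad m_3=\Big(\frac{k^{\theta-\frac2{d-1}}}{\varepsilon}\Big)^{2}.$$
Let $z_1=\frac{2(d-1)}{d-3}$ and $z_2=\frac{2(d-1)}{d-5}$, each read as $\infty$ when its denominator is not positive.

**Theorem 3.2 (Optimal Coreset Size).** Let $k\ge2$ and $\varepsilon\in(0,1/2)$. Then
$$k\,m_\star\ \lesssim\ \operatorname{size}(k,\varepsilon)\ \lesssim\ k\,m_\star\log^{O(1)}(k/\varepsilon),$$
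where $m_\star=1/\varepsilon$ for $d\le2$, and $m_\star$ is given by the following table for $d\ge3$.

| Range of $z$ | $m_\star$ | Exponent |
|---|---|---|
| $1\le z\le2$ | $\varepsilon^{-\gamma_0}$ | $\gamma_0=\frac{2d}{d+3}$ |
| $2<z\le z_1$ | $\min\{m_1,\varepsilon^{-\gamma_1}\}$ | $\gamma_1=\frac{4dz}{(d+7)z+2(d-1)}$ |
| $z_1<z\le z_2$ | $\min\{m_1,m_2,\varepsilon^{-\gamma_2}\}$ | $\gamma_2=\frac{2dz}{5z+2(d-1)}$ |
| $z>z_2$ | $\min\{m_1,m_2,m_3,\varepsilon^{-\gamma_3}\}$ | $\gamma_3=\frac{(d-1)z}{2z+d-1}$ |

The first row is the degenerate case in which the maximum defining $\mathcal E$ is attained at $t=1$. The other rows have two notable consequences. First, for every $z>2$ and $d\ge3$, no single bound is both linear in $k$ and optimal in $\varepsilon$ for constant $k$. Second, $\tilde O(k/\varepsilon^2)$ points suffice for all $k$ and $\varepsilon$ if and only if $z\le z_2$. This covers every $z$ when $d\le5$, and fails for large $z$ when $d\ge6$.

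## 4 Overview of the Upper Bound

The construction has three steps. Full proofs are in Appendix C.

1) Divide space into dyadic cells using a mass threshold that depends on the side length, and discard most light cells.
2) In each cell, find a subspace that approximates all differences of convex functions.
3) Repeatedly perturb the weights orthogonally to these subspaces, so that a constant fraction of the points vanish.

### 4.1 Near and Far Cells

A cell is *near* if its distance to the query is at most a constant times its diameter, and *far* otherwise. On near cells, $f_C$ differs from a fixed function by terms whose total curvature, after rescaling each cell, is $O(k)$. These cells produce the term $t=1$ of $\mathcal E$.

A far cell at relative distance $\lambda$ forces a cost of order $\lambda^z$, while $f_C$ has slope of order $\lambda^{z-1}$ on it. A query can therefore put a $1/t$ fraction of the cells at distance $t^{1/z}$ and spend $t$ centers on each, while its cost grows by only a constant factor.

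### 4.2 Why the Dimension Drops by One

On a far cell, the distance to $C$ is determined by its values on the boundary of the cell. Hence it has only $t=\eta^{-(d-1)/2}$ degrees of freedom at precision $\eta$, compared with $\eta^{-d/2}$ for a general convex function. On $m$ points, the detail at this precision lies within root mean square distance $O(V(m,t))$ of our subspace. It produces error $\sqrt{t/m}\,V(m,t)$, and the ratio of slope to cost supplies the remaining factor $t^{-1/z}$.

### 4.3 Putting it Together

**Theorem 4.1 (Theorem 3.1, Upper Bound; Formal).** Let $d\ge2$ and $k,m\ge1$. Every dataset has an $\varepsilon$-coreset of size $O(km)$ with
$$\varepsilon\lesssim\big(1/m+\mathcal E(m,k)\big)\log^4(2km).$$

## 5 Overview of the Lower Bound

The hard dataset consists of $\lfloor k/2\rfloor$ distant grids with randomly perturbed weights. To probe one grid, we place $O(t)$ centers on two concentric spheres of radius about $t^{1/z}$. The Voronoi cells of the outer centers are thin cones, and the inner centers cut these cones at a shallow angle. We can switch $\Omega(t)$ outer centers on and off independently, and each switch tests the weights along its cut. Tuning the angle gives all three terms of $V$. We then show that these tests distinguish exponentially many datasets. The details are in Appendix D.

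**Theorem 5.1 (Theorem 3.1, Lower Bound; Formal).** There is a constant $c>0$ such that the following hold for all $k\ge2$ and $m\ge1$, even if coreset weights may be negative.

(a) If $d\ge1$ and $\varepsilon\le c/m$, some dataset requires $\varepsilon$-coresets of size $\Omega(km)$.

(b) If $d\ge2$ and $\varepsilon\le c\,\mathcal E(m,k)$, some dataset requires $\varepsilon$-coresets of size $\Omega(km)$. Moreover, once $km$ exceeds a constant, any summary that determines all costs within a factor $1\pm\varepsilon$ needs $\Omega(km)$ bits in the worst case. This holds for datasets with a common support and bounded integer weights.

## 6 Conclusion & Future Work

We have determined the polynomial dependence of the optimal coreset size on $k$ and $\varepsilon$ for every fixed $d$ and $z$. A polylogarithmic gap remains. We have not tracked how the constants depend on $d$ and $z$, nor analyzed the running time of the construction. It would be interesting to find a near-linear time construction and to understand dimensions that grow slowly with $1/\varepsilon$.

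## A Useful Facts

**Fact A.1 (Bronshtein, 1976).** Fix $p\ge1$. For $\eta\in(0,1]$, the convex functions on $[0,1]^p$ that are $1$-Lipschitz and bounded by $1$ have a sup-norm $\eta$-cover of size $\exp(O(\eta^{-p/2}))$.

**Fact A.2 (Gaussian and Talagrand Concentration; see Ledoux, 2001).** Let $F:\mathbb R^N\to\mathbb R$ be $L$-Lipschitz. For a standard Gaussian vector $g$,
$$\mathbb P\{|F(g)-\mathbb EF(g)|>s\}\le2e^{-s^2/(2L^2)}.$$
If $F$ is also convex and $\sigma$ is uniform on $\{\pm1\}^N$, then $\mathbb P\{|F(\sigma)-\mathbb EF(\sigma)|>s\}\lesssim e^{-\Omega(s^2/L^2)}$.

**Fact A.3.** The points of $\mathbb R^d$ have at most $(N+1)^{d+1}$ membership patterns with respect to $N$ balls. Indeed, the map $x\mapsto(x,|x|^2)$ turns balls into halfspaces of $\mathbb R^{d+1}$.

The next statement is a form of the partial coloring method of Rothvoss (2014). We count tight coordinates with Stein's identity, as in Meyer and Woodroofe (2000).

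**Proposition A.4.** Let $W\subset\mathbb R^N$ be a subspace of dimension at most $N/4$. There is a random $\xi\in[-1,1]^N\cap W^\perp$ such that:

(a) with probability at least $1/8$, at least $N/8$ coordinates of $\xi$ equal $-1$;

(b) $\mathbb P\{|\langle\xi,v\rangle|>s\operatorname{dist}(v,W)\}\le2e^{-s^2/32}$ for all $v\in\mathbb R^N$ and $s>0$.

*Proof.* Let $P$ be the Euclidean projection onto the polytope $[-1,1]^N\cap W^\perp$, and put $\xi=P(4g)$ for a standard Gaussian $g$. The map $P$ is odd and $1$-Lipschitz, so Fact A.2 gives (b).

Almost everywhere, the Jacobian $DP(y)$ is the orthogonal projection onto the direction space of the smallest face containing $P(y)$. If $I$ coordinates of $\xi$ equal $\pm1$, this gives $\operatorname{tr}DP(4g)\ge3N/4-I$. Gaussian integration by parts yields
$$4\,\mathbb E\operatorname{tr}DP(4g)=\mathbb E\langle g,\xi\rangle\le N.$$
Hence $\mathbb EI\ge N/2$. By symmetry, the expected number of coordinates equal to $-1$ is at least $N/4$, which implies (a). ∎

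## B The Error Function

For fixed $m$, define
$$\phi_1(t)=t^\theta m^{-\frac{d+3}{2d}},\qquad \phi_2(t)=t^{\theta-\frac1{d-1}}m^{-\frac{d+2}{2d}},\qquad \phi_3(t)=t^{\theta-\frac2{d-1}}m^{-\frac12}.$$

**Proposition B.1.** Let $d\ge2$, and let $j$ count the numbers among $0,\frac1{d-1},\frac2{d-1}$ that are smaller than $\theta$. With $\gamma_j$ as in Theorem 3.2:

(a) $\mathcal E(m,k)=\min\{\phi_1(k),\dots,\phi_j(k),m^{-1/\gamma_j}\}$.

(b) For $n\ge m$, we have $\mathcal E(n,k)\le(m/n)^{c}\,\mathcal E(m,k)$ for a constant $c>0$.

(c) For $n\le m$, we have $\frac nm\mathcal E(n,k)\le\frac1m+\mathcal E(m,k)$.

*Proof.* The function maximized in $\mathcal E$ is $\phi=\min_i\phi_i$. It equals $\phi_i$ on $[t_{i-1},t_i]$, where
$$t_0=1,\qquad t_1=m^{\frac{d-1}{2d}},\qquad t_2=m^{\frac{d-1}d},\qquad t_3=m.$$
The functions $\phi_1,\dots,\phi_j$ are increasing and the others are nonincreasing. So the maximum is
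$$\phi(\min\{k,t_j\})=\min\{\phi_1(k),\dots,\phi_j(k),\phi(t_j)\}.$$
Substitution gives $\phi(t_j)=m^{-1/\gamma_j}$. This proves (a), and (b) follows because each term is a negative power of $m$.

If $d\ge3$, then $\sqrt n\,V(n,t)$ is nondecreasing in $n$, and hence so is $n\mathcal E(n,k)$. If $d=2$, the middle term of $V$ gives $n\mathcal E(n,k)\le1$. This proves (c). ∎

## C The Upper Bound

Fix $\mu$ and let $\mathrm{OPT}=\min_C\operatorname{cost}_\mu(C)$. We may assume $\mathrm{OPT}>0$, since otherwise $\mu$ has at most $k$ points. Put
$$\tau=\mathrm{OPT}/k,\qquad \Lambda(C)=\operatorname{cost}_\mu(C)/\tau\ \ge k.$$

### C.1 Cells

We combine the scale-dependent mass threshold of Frahling and Sohler (2005) with the radius function of Mettu and Plaxton (2003). Let
$$r(x)=\min\{r\ge0:\ \mu(B(x,r))\,r^z\ge\tau\}.$$
This function is positive and $1$-Lipschitz. The maximal half-open dyadic cubes $Q$ on which $r\ge8\operatorname{diam}Q$ partition $\mathbb R^d$. Those that meet $\operatorname{supp}\mu$ are our *cells*. Write $\delta_Q=\operatorname{diam}Q$ and fix $x_Q\in Q\cap\operatorname{supp}\mu$. The parent of $Q$ violates the defining condition, so
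$$8\delta_Q\le r(x_Q)\le18\delta_Q .$$
The *weight* of $Q$ is $w_Q=\mu(Q)\delta_Q^z/\tau$. It is at most $1$, because $Q\subset B(x_Q,\delta_Q)$ and $\delta_Q<r(x_Q)$.

Scan $\operatorname{supp}\mu$ in order of increasing $r$. Call $a$ an *anchor* if $B(a,2r(a))$ is disjoint from the corresponding balls of all earlier anchors. At most $k$ of these balls contain a center of a fixed optimal query. For every other anchor, $B(a,r(a))$ contributes at least $\tau$ to $\mathrm{OPT}$. So the set $A$ of anchors has at most $2k$ elements.

By construction, each cell has an anchor $a_Q$ with $r(a_Q)\le r(x_Q)$ and $|x_Q-a_Q|\le4r(x_Q)\le72\delta_Q$. Put $b_Q(x)=|x-a_Q|^z$.

Given a query $C$, let $Y=A\cup C$ and define
$$\lambda_Q=\frac{\operatorname{dist}(x_Q,C)}{\delta_Q},\qquad p_Q=|Y\cap B(x_Q,4\delta_Q)|,\qquad s_Q=\frac{\operatorname{diam}(Y\cap B(x_Q,258\delta_Q))}{\delta_Q}.$$
The cell is *near* if $\lambda_Q<256$ and *far* otherwise.

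**Proposition C.1.** For every query $C$,
$$\sum_Q(p_Q+s_Q)\lesssim k,\qquad \sum_{Q\text{ far}}\lambda_Q^z\lesssim\Lambda(C).$$
Moreover, $\sum_Qw_Q\lesssim k$.

*Proof.* We repeatedly use that only $O(1)$ dyadic cubes of a given diameter $\delta$ lie within distance $O(\delta)$ of a given point.

If $|y-x_Q|\le4\delta_Q$, then $4\delta_Q\le r(y)\le22\delta_Q$. So each $y\in Y$ is counted by $O(1)$ cells, and $\sum p_Q\lesssim k$.

Next, order $Y$ as $y_1,y_2,\dots$ by farthest-point traversal, with insertion distances $e_1=\infty$ and $e_j=\min_{i<j}|y_j-y_i|$. Suppose that $y,y'$ attain the diameter $D=s_Q\delta_Q>0$. The points with $e_j>D/4$ form a $D/4$-cover of $Y$. Thus two distinct such points $y_i,y_j$, with $i<j$, lie within $D/4$ of $y,y'$ in some order. It follows that $D/4<e_j\le3D/2$. Charge $Q$ to $j$. Then
$$s_Q\le4e_j/\delta_Q,\qquad \delta_Q\gtrsim e_j,\qquad |x_Q-y_j|\lesssim\delta_Q.$$
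The total charge to each $j$ is bounded by a geometric series with sum $O(1)$. Hence $\sum s_Q\lesssim k$.

Now let $Q$ be far, and put $a=a_Q$ and $D_a=\operatorname{dist}(a,C)$. Then $D_a\ge\lambda_Q\delta_Q/2\ge2r(a)$. The cells with anchor $a$ have $\delta_Q\ge r(a)/18$, and there are $O(1)$ of each diameter. Therefore
$$\sum_{Q\text{ far},\,a_Q=a}\lambda_Q^z\lesssim\Big(\frac{D_a}{r(a)}\Big)^z\le\frac{2^z}\tau\int_{B(a,r(a))}f_C\,d\mu .$$
These balls are disjoint, so summing over $a$ gives the second bound.

Finally, take $C$ optimal. The cells with $p_Q\ge1$ have total weight $O(k)$. Every other cell contributes at least $w_Q\tau$ to $\mathrm{OPT}$. ∎

### C.2 The Cost on a Cell

For a function $g$ on a closed cube, let $\|g\|_{\rm DC}$ be the infimum of those $M$ for which $g$ is a difference of two convex $M$-Lipschitz functions. This is a seminorm, and $\operatorname{Lip}(g)\le2\|g\|_{\rm DC}$.

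**Proposition C.2.** Fix a cell $Q$, rescale so that $\delta_Q=1$, and consider functions on the closure of $Q$.

(a) If $Q$ is near, then $g=f_C-b_Q$ satisfies $\|g\|_\infty\lesssim s_Q$, $\operatorname{Lip}(g)\lesssim1$ and $\|g\|_{\rm DC}\lesssim p_Q+s_Q$.

(b) If $Q$ is far, let $\lambda$ be the power of two with $\lambda\le\lambda_Q<2\lambda$. The *profile* $g=\lambda^{1-z}(f_C-f_C(x_Q))$ satisfies $\|g\|_{\rm DC}\lesssim1$.

(c) Let $R\ge256$ and $\eta\in(0,1]$. The profiles of $Q$ over all queries with $256\le\lambda_Q<R$ have a sup-norm $\eta$-cover of size $\exp\big(O(\eta^{-(d-1)/2}+\log(R/\eta))\big)$.

*Proof.* Only centers within distance $\lambda_Q+2$ of $x_Q$ can serve a point of $Q$, so we ignore the others. Let $K$ be a large constant.

(a) The functions $g_c=|\cdot-c|^z-b_Q$ are $O(1)$-Lipschitz and bounded by $O(|c-a_Q|)=O(s_Q)$. Since $g=\min_cg_c$, the first two bounds follow.

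Suppose that $p_Q=0$. Then $c$ and $a_Q$ are at distance at least $3$ from $Q$, so the gradient and Hessian of $g_c$ are $O(1)$. If $|c-a_Q|\le1$, the segment from $a_Q$ to $c$ stays at distance at least $2$ from $Q$, and differentiating along it improves these bounds to $O(|c-a_Q|)$. In both cases they are $O(s_Q)$. Thus $G=Ks_Q|\cdot-x_Q|^2$ and $G-g=\max_c(G-g_c)$ are convex and $O(s_Q)$-Lipschitz.

If $p_Q\ge1$, take
$$G=K|\cdot-x_Q|^2+\sum_{c\in C\cap B(x_Q,4)}|\cdot-c|^z .$$
Then $G-|\cdot-c|^z$ is convex for every center $c$. Hence $G$ and $G-f_C+b_Q$ are convex and $O(p_Q)$-Lipschitz.

(b) Each function $\lambda^{1-z}|\cdot-c|^z$ has gradient and Hessian $O(1)$ on $Q$. So $K|\cdot-x_Q|^2-g$ is convex and $O(1)$-Lipschitz.

(c) Let $\varphi=\operatorname{dist}(\cdot,C)-\lambda_Q$. The function $|\cdot-x_Q|^2-\varphi$ is convex, bounded by $2$ and $3$-Lipschitz. Applying Fact A.1 on each of the $2d$ facets, the restrictions $\varphi|_{\partial Q}$ have an $\eta$-cover of size $\exp(O(\eta^{-(d-1)/2}))$.

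Every segment from $x\in Q$ to a center crosses $\partial Q$. Consequently,
$$\varphi(x)=\min_{y\in\partial Q}\{|x-y|+\varphi(y)\}.$$
So two such functions differ on $Q$ by no more than they do on $\partial Q$.

Finally, $g=\lambda^{1-z}((\lambda_Q+\varphi)^z-\lambda_Q^z)$ is an $O(1)$-Lipschitz function of $(\lambda_Q,\varphi)\in[\lambda,2\lambda]\times[-1,1]$. There are $O(R/\eta)$ ways to specify $\lambda$ exactly and $\lambda_Q$ to precision $\eta$. Rescaling $\eta$ by a constant completes the proof. ∎

### C.3 A Subspace for Differences of Convex Functions

The following bound holds for an arbitrary point set. Its proof uses the parametrization of monotone maps by Minty (1962), in the spirit of the polytope approximation of Dudley (1974).

**Proposition C.3.** Let $L=16(d+2)$. Let $X$ consist of $n\ge L^2$ points in a cube of diameter $1$, and put $h=n^{-1/d}$. There is a subspace $W\subset\mathbb R^X$ of dimension at most $n/8$ such that every $g$ with $\|g\|_{\rm DC}<\infty$ satisfies
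$$\operatorname{dist}(g|_X,W)^2\lesssim n\,h^2\,\|g\|_{\rm DC}\cdot\min\{h\operatorname{Lip}(g),\|g\|_\infty\}.$$

*Proof.* Let $\mathcal M$ be the polytope of maps $v:X\to[-1,1]^d$ with $\langle v(x)-v(y),x-y\rangle\ge0$ for all $x,y$. For $S\subset X$, put
$$\Phi(S,v)=\sum_{x,y\in S}\langle v(x)-v(y),x-y\rangle .$$
Let $q=\lfloor(n/L^2)^{1/d}\rfloor$ and $h'=3\sqrt d/q\asymp h$. A *grouping* is a family of disjoint $L$-element subsets of $X$, each of diameter at most $h'$, that misses at most $n/L$ points.

Fix $v\in\mathcal M$. The points $x+v(x)$ lie in a cube of side $3$, which we divide into $q^d$ equal subcubes. Form groups of $L$ points within each subcube. At most $Lq^d\le n/L$ points are left over. Monotonicity gives
$$|x-y|^2+|v(x)-v(y)|^2\le|x+v(x)-y-v(y)|^2\le h'^2$$
within each group. We obtain a grouping $\mathcal S$ with $\sum_{S\in\mathcal S}\Phi(S,v)\lesssim nh^2$. This sum is linear in $v$, and there are finitely many groupings. By the minimax theorem, there is a single random grouping such that
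$$\mathbb E\sum_{S\in\mathcal S}\Phi(S,v)\lesssim nh^2\qquad\text{for all }v\in\mathcal M.\tag{2}$$

Let $\Pi_{\mathcal S}$ be the orthogonal projection onto the vectors that agree with an affine function on each group. Its rank is at most $(d+2)n/L=n/16$. Let $W$ be spanned by the eigenvectors of $\mathbb E\Pi_{\mathcal S}$ with eigenvalue above $1/2$. Then $\dim W\le n/8$ and $I-\Pi_W\preceq2(I-\mathbb E\Pi_{\mathcal S})$. Writing $e_S$ for the error of the best uniform affine approximation of $g$ on $S$, we get
$$\operatorname{dist}(g|_X,W)^2\le2L\,\mathbb E\sum_{S\in\mathcal S}e_S^2 .$$

Approximation by a constant gives $e_S\lesssim\min\{h\operatorname{Lip}(g),\|g\|_\infty\}$. For a second bound, write $g=G_1-G_2$ with $G_i$ convex and $M$-Lipschitz. Choose subgradients $v_i(x)$ of norm at most $M$, so that $v=(v_1+v_2)/(2M)$ belongs to $\mathcal M$. By convexity,
$$0\le G_i(x)-G_i(y)-\langle v_i(y),x-y\rangle\le\langle v_i(x)-v_i(y),x-y\rangle .$$
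Hence $e_S\le2M\Phi(S,v)$. Multiply the two bounds on $e_S$ and apply (2). ∎

### C.4 One Round of Sparsification

From now on, the cells, the anchors and $\Lambda$ remain those of $\mu$, while the measure changes. Let $n_0$ be the least power of two that is at least $2L^2$.

**Proposition C.4.** Let $\nu$ be a dataset and let $n\ge n_0$ be a power of two. Let $\mathcal Q$ be a nonempty set of cells, each satisfying
$$n<|Q\cap\operatorname{supp}\nu|\le2n,\qquad \nu(Q)\delta_Q^z\le u\tau.$$
Put $\ell=\log(2n|\mathcal Q|)$. There is a nonnegative reweighting of the points in these cells that preserves the mass of every cell, removes at least a $1/32$ fraction of these points, and changes the cost of every query $C$ by
$$O\big(u\,\mathcal E(n,k)\,\ell^{3/2}\operatorname{cost}_\mu(C)\big).$$

*Proof.* Write $\mathcal E=\mathcal E(n,k)$ and $h=n^{-1/d}$. The term $t=1$ shows that $\mathcal E\ge n^{-1/2}h^{3/2}\ge n^{-2}$.

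*The reweighting.* Let $X_Q$ consist of the $n/2$ lightest points in $Q$, and let $X=\bigcup_{Q\in\mathcal Q}X_Q$. For $x\in X_Q$, the number $D_x=n\,\nu(x)\delta_Q^z/(2u\tau)$ lies in $(0,1]$. Let $D$ be the diagonal matrix with these entries.

Apply Proposition C.3 to $X_Q$ in the rescaled cell, and add the functions $1$ and $b_Q$ to the resulting subspace. Let $W$ be the direct sum of these spaces, so that $\dim W\le|X|/4$. Draw $\xi$ from Proposition A.4 for the subspace $DW$, and replace $\nu(x)$ by $(1+\xi_x)\nu(x)$ on $X$. This preserves the mass of each cell. With probability at least $1/8$, it removes at least $n|\mathcal Q|/16$ points.

The vector $\zeta=D\xi$ lies in $[-1,1]^X\cap W^\perp$. It satisfies the tail bound of Proposition A.4(b) with respect to $W$, because $D$ is a contraction. The cost of $C$ changes by
$$\frac{2u\tau}n\sum_{Q\in\mathcal Q}Z_Q(C),\qquad\text{where}\quad Z_Q(C)=\delta_Q^{-z}\sum_{x\in X_Q}\zeta_xf_C(x).$$
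It therefore suffices to show that, with probability greater than $7/8$,
$$\Big|\sum_QZ_Q(C)\Big|\lesssim\ell^{3/2}\,n\mathcal E\,\Lambda(C)\qquad\text{for all }C.\tag{3}$$

*Remote cells.* Call $Q$ *remote* if $\lambda_Q\ge R:=256n^2$. Since $\zeta$ sums to zero on each cell, a remote cell has $|Z_Q|\lesssim n\lambda_Q^{z-1}\le\lambda_Q^z/n$. By Proposition C.1, these cells contribute $O(\Lambda/n)=O(n\mathcal E\Lambda)$.

*A finite set of queries.* Let $\Delta=1/\lceil z(2R)^{z-1}n|X|\rceil$. Consider the open balls of radius $j\Delta\delta_Q$, for integers $1\le j\le2R/\Delta$, around the points of $X_Q\cup\{x_Q\}$, for all $Q\in\mathcal Q$. Call two queries equivalent if they meet the same balls. By Fact A.3, there are $e^{O(k\ell)}$ classes.

Equivalent queries have the same near cells, the same remote cells, and the same dyadic value $\lambda$ on every other cell. Their sums of $Z_Q$ over the cells that are not remote differ by at most $1/n$. From each class, select a query whose cost is at most twice the infimum over the class. It remains to bound the contributions of near cells and of non-remote far cells for the selected queries.

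*Near cells.* For a selected query, let $v$ equal $\delta_Q^{-z}(f_C-b_Q)$ on near cells and zero elsewhere. Propositions C.1, C.2(a) and C.3 give $\operatorname{dist}(v,W)^2\lesssim nh^3k$. By a union bound, with probability at least $0.99$, every selected query satisfies
$$\Big|\sum_{Q\text{ near}}Z_Q\Big|=|\langle\zeta,v\rangle|\lesssim\sqrt{k\ell}\,\sqrt{nh^3k}\le\sqrt\ell\,n\mathcal E\Lambda .$$

*Far cells.* A selected query and a power of two $\lambda\in[256,R)$ determine the set of cells with $\lambda\le\lambda_Q<2\lambda$, together with their profiles. Let $\mathcal G_J$ be the collection of all such systems of profiles that have exactly $J\ge1$ cells. We view each $g\in\mathcal G_J$ as a vector in $\mathbb R^X$, equal to zero outside its cells. Note that $\log|\mathcal G_J|\lesssim k\ell$. Put
$$T=\min\{n,\max\{1,k/J\}\},\qquad \eta_t=t^{-2/(d-1)}.$$

Let $t\le T$ be a power of two. There are at most $|\mathcal Q|^J$ choices of cells. By Proposition C.2(c), there is thus a subset of $\mathcal G_J$ of size $e^{O(Jt\ell)}$ that contains, for each $g\in\mathcal G_J$, an element $g_t$ with the same cells and $\|g-g_t\|_\infty\le2\eta_t$. If $t^*$ is the largest such $t$, then
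$$g=g_1+\sum_{t<t^*}(g_{2t}-g_t)+(g-g_{t^*}).$$
Assign the three kinds of terms the indices $1$, $t$ and $t^*$, respectively.

On each of its cells, a term of index $t$ has DC seminorm $O(1)$ and sup norm $O(\eta_t)$. Proposition C.3, the trivial bound by the Euclidean norm, and (1) show that its distance to $W$ is $O(\sqrt{Jn}\,V(n,t))$.

Apart from the last term, terms of index $t$ take $e^{O(Jt\ell)}$ values. The same is true of the last term when $T<n$, since then $k\le2Jt^*$. A union bound, taken also over $J\le|\mathcal Q|$ and $t$, shows that with probability at least $0.99$ every such term $v$ of index $t$ satisfies
$$|\langle\zeta,v\rangle|\lesssim J\sqrt{\ell nt}\;V(n,t)\le\sqrt\ell\,J\,n\mathcal E\,t^{1/z}.$$
The last inequality uses $t\le\min\{n,k\}$. When $T=n$, the last term satisfies the same bound deterministically, since its contribution is $O(Jn\eta_n)$ and $\eta_n=V(n,n)$. Summing the geometric series gives
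$$|\langle\zeta,g\rangle|\lesssim\sqrt\ell\,J\,n\mathcal E\,T^{1/z}.$$

The cells of $g$ contribute $\lambda^{z-1}\langle\zeta,g\rangle$ to (3). We have $J\lambda^z\lesssim\Lambda$ by Proposition C.1, and $k\le\Lambda$. Hence $T\lesssim\Lambda/J$ and
$$\lambda^{z-1}JT^{1/z}\lesssim(J\lambda^z)^{1-1/z}\Lambda^{1/z}\lesssim\Lambda .$$
Summing over the $O(\ell)$ values of $\lambda$ proves (3). ∎

### C.5 Putting it Together

*Proof of Theorem 4.1.* We first reduce the number of cells. Call $Q$ *light* if $w_Q<1/m$. Consider multipliers $\alpha_Q\in[0,1/(mw_Q)]$ for the light cells, subject to
$$\sum_Q(\alpha_Q-1)w_Q=0,\qquad\sum_Q(\alpha_Q-1)\int_Qb_Q\,d\mu=0 .$$
This polytope contains the all-ones vector. At a vertex, all but two coordinates are at an endpoint of their interval. Multiply $\mu$ on each light cell by the corresponding coordinate of a vertex.

The new weights $w'_Q$ are at most $1$ and sum to $O(k)$. All but two of the nonzero weights are at least $1/m$, so $O(km)$ cells remain. Since $|\alpha_Q-1|w_Q\le1/m$, the cost of $C$ changes by at most
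$$\frac\tau m\sum_Q\frac{\sup_Q|f_C-b_Q|}{\delta_Q^z}\lesssim\frac\tau m\Big(\sum_{Q\text{ near}}s_Q+\sum_{Q\text{ far}}\lambda_Q^z\Big)\lesssim\frac{\operatorname{cost}_\mu(C)}m .$$

Next, let $n$ run down through the powers of two, starting above $\max\{m,n_0,|\operatorname{supp}\mu|\}$ and ending at $n_0$. When level $n$ begins, every cell with $w'_Q\le n/m$ has at most $2n$ points. Apply Proposition C.4 with $u=\min\{1,n/m\}$ to those of these cells that have more than $n$ points, and repeat until there are none. The number of points in such cells decreases geometrically, so $O(\log(2km))$ rounds suffice. This also establishes the condition needed at level $n/2$.

In the end, each remaining cell has at most $2\max\{n_0,mw'_Q\}$ points, which gives $O(km)$ points in total. The relative error of all rounds together is at most a constant times
$$\sum_n\min\{1,n/m\}\,\mathcal E(n,k)\log^{5/2}(2kmn)\lesssim\big(1/m+\mathcal E(m,k)\big)\log^{7/2}(2km),$$
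by Proposition B.1(b) and (c). ∎

## D The Lower Bound

Throughout this appendix, $K=\lfloor k/2\rfloor$.

### D.1 Warm-Up: The Line

We use exponentially spaced points, as Huang et al. (2023) do for $z=1$.

*Proof of Theorem 5.1(a).* We may assume that $m$ is an integer. Let $b=2z+1$, and give the point $x_i=b^i$ weight $b^{-iz}$ for $1\le i\le m$. Take $K$ copies of this dataset, spaced $10b^m$ apart.

Within one copy, let $\psi_j=f_{\{0\}}-f_{\{0,x_j\}}$. The number $b^{-iz}\psi_j(x_i)$ is $0$ for $i<j$, is $1$ for $i=j$, and lies in $[0,zb^{j-i}]$ for $i>j$. The last bounds sum to at most $1/2$.

Suppose that a reweighting changes the weight of $x_i$ by $y_ib^{-iz}$, and choose $j$ to maximize $|y_j|$. If the reweighting omits a point, then $|y_j|\ge1$, so it changes the integral of $\psi_j$ by at least $1/2$.

A coreset with at most $Km/2$ points omits a point in at least $K/2$ copies. Form two queries that contain the origin of every copy. In each deficient copy, add its $x_j$ to one of the two queries according to the sign of the change. The errors of the two queries differ by at least $K/4$, and both have cost at most $Km$. Hence $\varepsilon\ge1/(8m)$. ∎

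### D.2 Centers on Two Spheres

Let $d\ge2$ and $M=d+2$. Given $h,\rho\in(0,1]$, put
$$t=\rho^{-(d-1)},\qquad\alpha=\min\{h,\rho^2\},\qquad w=\min\{h,\rho\}.$$

**Proposition D.1.** For every $\lambda\ge20$, there are a nonempty set $C_0$ and points $(c_u)_{u\in U}$, all with norm in $[\lambda-1,\lambda]$, such that $|C_0|\lesssim t$, $|U|\asymp t$, and the functions
$$\psi_u=\lambda^{1-z}\big(f_{C_0}-f_{C_0\cup\{c_u\}}\big)\ge0$$
have the following properties.

(a) The sets $\{\psi_u>0\}$ are disjoint, and $\psi_u\lesssim\rho^2$ on $B(0,10)$.

(b) Each $\psi_u$ vanishes on a closed halfspace $H_u$. There is a set $S_u\subset B(0,1)$ of volume $\Omega(w^2/(\alpha t))$ on which $\psi_u\gtrsim\alpha$, and all its points are within distance $h/(2M+2)$ of $H_u$.

If $\rho=1$, we may take $|C_0|=|U|=1$.

*Proof.* On $B(0,10)$, all distances to the centers are of order $\lambda$. So on this ball,
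$$\psi_u\asymp\max\{P_u,0\},\qquad\text{where}\quad P_u(x)=\frac{\operatorname{dist}(x,C_0)^2-|x-c_u|^2}\lambda .$$
Let $c>0$ be a small constant. For $\rho=1$, take $C_0=\{-\lambda e_1\}$ and $c_u=\lambda e_1$. Then $P_u(x)=4x_1$, and $S_u=\{x\in B(0,1):ch\le x_1\le2ch\}$ works.

In general, put $\rho'=\rho/10$ and $s=\alpha/(10w)$, so that $\rho'\le s\le1/10$. Choose three subsets of the unit sphere:

- $U_1$ is a maximal $6s$-separated set;
- $U$ is a maximal $5\rho'$-separated subset of $\Omega=\{\omega:s\le\operatorname{dist}(\omega,U_1)\le2s\}$;
- $U_0$ is a maximal $\rho'$-separated subset of $\{\omega:\operatorname{dist}(\omega,U)\ge\rho'\}$.

The set $\Omega$ is a disjoint union of annuli around the points of $U_1$, and it occupies a constant fraction of the sphere. Hence $|U|\asymp t$, while $|U_0|+|U_1|\lesssim t$. Every unit vector is within $2\rho'$ of $U_0$. Indeed, a vector within $\rho'$ of some $u\in U$ can first be moved, by at most $\rho'$, to distance exactly $\rho'$ from $u$. With $\beta=s^2/10$, set
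$$C_0=\lambda U_0\ \cup\ (\lambda-\beta)U_1,\qquad c_u=\lambda u .$$

For unit vectors $\omega,u$, we have
$$|r\omega-\lambda u|^2=(\lambda-r)^2+\lambda r|\omega-u|^2.\tag{4}$$
Thus $P_u(r\omega)\le r(4\rho'^2-|\omega-u|^2)$ for all $r\ge0$. In particular, $\psi_u(r\omega)>0$ forces $r>0$ and $|\omega-u|<2\rho'$. This proves (a).

For (b), let $v\in U_1$ be nearest to $u$, and consider the affine function
$$F(x)=\frac{|x-(\lambda-\beta)v|^2-|x-\lambda u|^2}\lambda .$$
Its gradient $2(u-v)+2\beta v/\lambda$ has norm at least $s$, and $\psi_u$ vanishes on $H_u=\{F\le0\}$. By (4),
$$F(r\omega)=-\beta\Big(2-\frac\beta\lambda\Big)+r\Big[\Big(1-\frac\beta\lambda\Big)|\omega-v|^2-|\omega-u|^2+\frac{2\beta}\lambda\Big].$$
If $|\omega-u|\le\rho'/4$, then $3s/4\le|\omega-v|\le9s/4$, so the bracket lies in $[0.49s^2,5.1s^2]$. The constant term lies in $[-0.2s^2,-0.19s^2]$. Define
$$S_u=\{r\omega:\ r>0,\ |\omega-u|\le\rho'/4,\ c\alpha\le F(r\omega)\le2c\alpha\}.$$
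Since $\alpha\le\rho^2\le100s^2$, a choice of $c\le10^{-3}$ ensures that $1/30\le r\le1$ on $S_u$. Each permitted ray meets $S_u$ in an interval of length $\asymp\alpha/s^2$. So the volume of $S_u$ is $\asymp\rho^{d-1}\alpha/s^2\asymp w^2/(\alpha t)$. Its points are within $2c\alpha/s=20cw$ of $H_u$, which is at most $h/(2M+2)$ for small $c$.

Finally, let $r\omega\in S_u$. Then $v$ is the point of $U_1$ nearest to $\omega$, and $\operatorname{dist}(\omega,U_0)\ge3\rho'/4$. Therefore $P_u(r\omega)\ge\min\{F(r\omega),r\rho'^2/2\}\gtrsim\alpha$. ∎

The disjointness in (a) lets us switch the optional centers independently:
$$f_{C_0\cup\{c_u:u\in I\}}=f_{C_0}-\lambda^{z-1}\sum_{u\in I}\psi_u\qquad\text{for all }I\subseteq U.\tag{5}$$

### D.3 Testing a Perturbed Grid

Let $h\le h_0$ for a small constant $h_0$, and let $\Gamma=h\mathbb Z^d\cap B(0,2)$. For $y\in\mathbb R^\Gamma$, let $\pi_y$ be the signed measure that gives weight $(-1)^j\binom Mjy_q$ to the point
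$$q+\frac{jh}{M+1}e_1,\qquad q\in\Gamma,\quad0\le j\le M.$$
These points are distinct and lie in $B(0,3)$. Denote their set by $X$.

Let $Tx=\kappa Ox+b$ be a random similarity. Here $\kappa$ is uniform on $[1,2]$, $O$ is a uniformly random orthogonal matrix, $b$ is uniform on $B(0,1)$, and the three are independent. Define a seminorm on signed measures on $X$ by
$$\|\pi\|_*=\mathbb E_T\sum_{u\in U}\Big|\int\psi_u\circ T\,d\pi\Big| .$$
We will use twice that, for $x\ne0$, the vector $\kappa Ox$ has density $O(|x|^{-d})$ on the shell with radii $|x|$ and $2|x|$.

**Proposition D.2.** For all $y\in\mathbb R^\Gamma$, we have $\|\pi_y\|_*\lesssim\sqrt{t\alpha}\,w\,|y|$.

*Proof.* Fix a smooth $\chi\ge0$ that equals $1$ on $B(0,7)$ and is supported in $B(0,8)$. Since $TX\subset B(0,7)$, we may replace $\psi_u$ by $\chi\psi_u$. Extending the integral over $b$ to $\mathbb R^d$ and applying Plancherel's theorem gives
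$$\mathbb E_T\Big(\int\psi_u\circ T\,d\pi_y\Big)^2\lesssim\int|\widehat{\chi\psi_u}(\xi)|^2\;\mathbb E|\hat\pi_y(\kappa O^{\top}\xi)|^2\,d\xi .$$
We have $|\hat\pi_y(\xi)|\lesssim\min\{1,h|\xi|\}^M|\hat y(\xi)|$, where $\hat y(\xi)=\sum_qy_qe^{-i\langle q,\xi\rangle}$. Parseval's identity on each period cube gives $\int_{B(0,R)}|\hat y|^2\lesssim\max\{R,1/h\}^d|y|^2$. Together with the density bound, this yields
$$\mathbb E|\hat\pi_y(\kappa O^\top\xi)|^2\lesssim\min\{1,h|\xi|\}^{2M-d}|y|^2\le\min\{1,h|\xi|\}^4|y|^2 .$$

Write $\Delta_eg(x)=g(x+e)+g(x-e)-2g(x)$, and let $e$ be uniform on $B(0,h)$. Since $\mathbb E_e\sin^4(\langle e,\xi\rangle/2)\gtrsim\min\{1,h|\xi|\}^4$, a second use of Plancherel's theorem shows that
$$\sum_u\mathbb E_T\Big(\int\psi_u\circ T\,d\pi_y\Big)^2\lesssim|y|^2\sum_u\mathbb E_e\|\Delta_e(\chi\psi_u)\|_2^2=|y|^2\,\mathbb E\|\Delta_e(\chi\Psi)\|_2^2,$$
where $\Psi=\sum_u\pm\psi_u$ has independent random signs.

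On $B(0,10)$, Proposition D.1(a) gives $|\Psi|\lesssim\rho^2$. By (5), $\Psi=\lambda^{1-z}(f_{C'}-f_{C''})$ for two sets of centers with norms in $[\lambda-1,\lambda]$. As in Proposition C.2(b), $\Psi$ is therefore a difference of convex $O(1)$-Lipschitz functions on this ball. It follows that
$$\|\Delta_e(\chi\Psi)\|_\infty\lesssim\min\{h,\rho^2\}=\alpha.$$
Also, $\Delta_e(\chi\Psi)=\chi\Delta_e\Psi+O(h^2)$, and this function has bounded support. For a convex $O(1)$-Lipschitz $G$, we have $\Delta_eG\ge0$ and
$$\int\chi\,\Delta_eG=\int(G-G(0))\,\Delta_e\chi\lesssim h^2.$$
Hence $\|\Delta_e(\chi\Psi)\|_1\lesssim\min\{h^2,\rho^2\}=w^2$, and so $\|\Delta_e(\chi\Psi)\|_2^2\lesssim\alpha w^2$. The Cauchy–Schwarz inequality and $|U|\lesssim t$ complete the proof. ∎

**Proposition D.3.** If $t\le h^{-d}$ and $\sigma$ is uniform on $\{\pm1\}^\Gamma$, then $\mathbb E_\sigma\|\pi_\sigma\|_*\gtrsim\sqrt{t\alpha}\,w\,h^{-d/2}$.

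*Proof.* Fix $u$. Let $n_u$ count the points $q\in h\mathbb Z^d$ with $Tq\in S_u$. All of them belong to $\Gamma$. Put $\bar n=h^{-d}\operatorname{vol}(S_u)$.

We claim that $\bar n\gtrsim1$. If $\rho\le h$, then $w^2/(\alpha t)=1/t\ge h^d$. If $\rho>h$, then $w^2/(\alpha t)\ge h\rho^{d-1}\ge h^d$.

Every unit ball contains $\asymp h^{-d}$ points of $\kappa Oh\mathbb Z^d$. So, given $\kappa$ and $O$, the expected number of lattice points that $T$ maps into any measurable set $S$ is $\asymp h^{-d}\operatorname{vol}(S)$. In particular, $\mathbb E[n_u\mid\kappa,O]\asymp\bar n$. Counting pairs by their difference gives
$$\mathbb En_u^2\lesssim h^{-d}\sum_{q\in h\mathbb Z^d}\mathbb E\operatorname{vol}\big(S_u\cap(S_u-\kappa Oq)\big).$$
The densities of the vectors $\kappa Oq$ with $q\ne0$ sum to $O(h^{-d})$ at every point. Moreover, $\int\operatorname{vol}(S_u\cap(S_u-x))\,dx=\operatorname{vol}(S_u)^2$. Hence $\mathbb En_u^2\lesssim\bar n+\bar n^2\lesssim\bar n^2$.

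Let $\mathcal A$ be the event that $Oe_1$ has inner product at least $1/2$ with the unit normal pointing into $H_u$. It has constant probability. The Paley–Zygmund inequality, applied to $n_u\mathbf 1_{\mathcal A}$, shows that with constant probability $\mathcal A$ holds and $n_u\gtrsim\bar n$.

Suppose that $\mathcal A$ holds and $Tq\in S_u$. Then $T(q+\frac{jh}{M+1}e_1)\in H_u$ for every $j\ge1$. So the coefficient of $\sigma_q$ in $\int\psi_u\circ T\,d\pi_\sigma$ is $\psi_u(Tq)\gtrsim\alpha$. Khintchine's inequality now gives
$$\mathbb E_T\mathbb E_\sigma\Big|\int\psi_u\circ T\,d\pi_\sigma\Big|\gtrsim\alpha\sqrt{\bar n}\gtrsim\sqrt{\alpha/t}\;w\,h^{-d/2}.$$
Summing over $u\in U$ proves the claim. ∎

### D.4 Putting it Together

*Proof of Theorem 5.1(b).* *Parameters.* Start with the value of $t$ that attains $\mathcal E(m,k)$. Dividing it by a large constant ensures that Proposition D.1 uses at most $k/2$ centers. If the quotient is below $1$, take $t=1$ and use the construction with two centers. Set $h=h_0m^{-1/d}$ and $\lambda=20t^{1/z}$. We changed $t$ by at most a constant factor, so (1) gives
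$$Z:=Kh^{d/2}\sqrt{t\alpha}\,w\asymp k\,t^{1/z}\,\mathcal E(m,k).$$

*The datasets.* Take $K$ copies of $X$, spaced $10\lambda$ apart, and let $N=K|\Gamma|\asymp km$. For $\sigma=(\sigma^1,\dots,\sigma^K)\in\{\pm1\}^N$, let $\mu_\sigma$ equal $h^d(2^M\mathbf 1_X+\pi_{\sigma^i})$ on copy $i$, where $\mathbf 1_X$ is the counting measure. Up to the common factor $h^d$, its weights are bounded positive integers. Each copy has mass $\Theta(1)$.

For a signed measure $\pi$ on the copies, let $\|\pi\|$ be the sum of the seminorms $\|\cdot\|_*$ of its $K$ restrictions. By Proposition D.2 and Cauchy–Schwarz, $\|\mu_\sigma-\mu_{\sigma'}\|$ extends to a convex $O(Z/\sqrt N)$-Lipschitz function of $(\sigma,\sigma')\in\mathbb R^{2N}$. By Proposition D.3 and Jensen's inequality, its mean over independent uniform $\sigma,\sigma'$ is at least $c_1Z$ for a constant $c_1>0$. Fact A.2 yields
$$\mathbb P\{\|\mu_\sigma-\mu_{\sigma'}\|\le c_1Z/2\}\lesssim e^{-\Omega(N)}.$$
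If the family is partitioned into $p$ parts, two independent samples fall in the same part with probability at least $1/p$. So, once $N$ exceeds a constant,
$$\text{covering }\{\mu_\sigma\}\text{ by sets of diameter at most }c_1Z/2\text{ requires }e^{\Omega(N)}\text{ sets.}\tag{6}$$
For bounded $N$, the bound on the coreset size is trivial.

*The queries.* Let
$$J=\min\Big\{K,\Big\lfloor\frac{k-K}{|C_0|+|U|-1}\Big\rfloor\Big\},$$
so that $J\ge1$ and $J\asymp k/t$. Split the copies into $O(t)$ batches of at most $J$ copies. A *test query* chooses a batch and a similarity $T$. In each copy of the batch it places $T^{-1}C_0$ and any subset of the points $T^{-1}c_u$. In every other copy it places one center at the origin of the copy.

A test query has at most $k$ centers, and each copy is served by its own centers. Its cost under any $\mu_\sigma$ is $O(J\lambda^z+K)=O(k)$.

Suppose that $|\int f_C\,d\pi|\lesssim\varepsilon k$ for every test query. Fix a batch and $T$, and let $\pi^i$ be the restriction of $\pi$ to copy $i$. Form two test queries by assigning each optional center to one of them according to the sign of $\int\psi_u\circ T\,d\pi^i$. Subtracting the two and using (5) gives
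$$\kappa^{-z}\lambda^{z-1}\sum_{i\text{ in the batch}}\ \sum_u\Big|\int\psi_u\circ T\,d\pi^i\Big|\lesssim\varepsilon k .$$
Averaging over $T$ and summing over the batches, we obtain $\|\pi\|\lesssim\varepsilon kt\lambda^{1-z}\lesssim\varepsilon kt^{1/z}$. If $\varepsilon\le c\,\mathcal E(m,k)$ with $c$ small, this implies
$$\|\pi\|\le c_1Z/8.\tag{7}$$

*Summaries.* If $\mu_\sigma$ and $\mu_{\sigma'}$ have the same summary, then (7) applies to their difference. By (6), there are $e^{\Omega(N)}$ different summaries, so some summary has $\Omega(km)$ bits.

*Coresets.* Suppose that every $\mu_\sigma$ has an $\varepsilon$-coreset $\nu_\sigma$ of size at most $\delta N$. By (7), $\|\mu_\sigma-\nu_\sigma\|\le c_1Z/8$. There are $(M+1)N$ points in total, and hence $e^{O(\delta\log(1/\delta)N)}$ possible supports.

The coresets with a given support lie in a space of dimension at most $\delta N$. They form a set of diameter $O(Z)$, by Proposition D.2. The standard volume argument covers them with $e^{O(\delta N)}$ balls of radius $c_1Z/8$. Doubling the radii, we cover $\{\mu_\sigma\}$ by $e^{O(\delta\log(1/\delta)N)}$ sets of diameter at most $c_1Z/2$. For a small constant $\delta$, this contradicts (6). ∎

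*Proof of Theorem 3.2.* Let $d\ge3$. The term $t=1$ gives $\mathcal E(m,k)\ge1/m$. The conditions $\theta>0$, $\theta>\frac1{d-1}$ and $\theta>\frac2{d-1}$ are equivalent to $z>2$, $z>z_1$ and $z>z_2$, respectively. By Proposition B.1(a), the solution of $\mathcal E(m,k)=\varepsilon$ is therefore the value $m_\star$ in the table.

For the upper bound, apply Theorem 4.1 with $m=C_1m_\star\log^{C_1}(k/\varepsilon)$ for a large constant $C_1$. By Proposition B.1(b), the resulting error is at most $\varepsilon$.

For the lower bound, Proposition B.1(b) gives a constant $c_2>0$ such that $c\,\mathcal E(c_2m_\star,k)\ge\varepsilon$ whenever $c_2m_\star\ge1$. In that case, Theorem 5.1(b) applies with $m=c_2m_\star$. Otherwise $m_\star=O(1)$, and it suffices to note that a dataset with $k+1$ distinct points has no $\varepsilon$-coreset of size at most $k$.

For $d=2$, we have $\mathcal E(m,k)\le1/m$, so Theorem 4.1 gives size $\tilde O(k/\varepsilon)$. The same bound holds for $d=1$ by embedding the line in the plane. Theorem 5.1(a), together with the example of $k+1$ points, gives the lower bound $\Omega(k/\varepsilon)$ in both dimensions. ∎
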